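# Valid and Invalid Variational Bounds for Semiparametric Regression with Binary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational approximations for logistic models usually replace an intractable normal expectation by an upper bound, such as the Jensen, Jaakkola–Jordan or Böhning bound. We determine what this replacement does to estimation and inference in generalized additive models whose smoothing parameters are chosen by the variational likelihood. Our asymptotic results assume a regular random design, twice continuously differentiable non-zero smooth terms, first or second order P-spline penalties, sufficiently many knots, and a logarithmic lower limit on the smoothing parameters.

Within a broad class of bounds, inference is governed by one function, the ratio $r\ge1$ of the curvature of the bound to the Fisher information. Wald intervals from the variational information matrix are valid in all such models if and only if $r\equiv1$. With a first order penalty, pointwise intervals for the smooth terms are valid in all such models if and only if $r\le4$. The coverage of a simultaneous band tends to one or to zero according as the largest local average of $r$ is below or above 4. For the Jensen bound and a single covariate, this threshold is a success probability of $3/4$. Point estimation can also fail. With one smooth term, a first order penalty and enough knots, the Jensen bound and every quadratic bound return an asymptotically flat curve when the number of zeros is $o(n^{1/3}\ln^{-4/3}n)$. Finally, we show that the known tilted bound is the tightest jointly convex bound in the class, that it can be fitted by penalized logistic regressions at a dimension-free geometric rate, and that it gives asymptotically valid inference however rare the outcomes are, provided their expected number diverges.

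## 1 Introduction

A generalized additive model (GAM) built from penalized splines can be treated as a mixed model. The marginal likelihood then selects the smoothing parameters, and the posterior distribution of the spline coefficients supplies intervals and bands. Hui et al. (2019) made this approach fast through a normal variational approximation (VA). They proposed a closed-form update for the smoothing parameters, intervals and bands based on the variational covariance, and a variational version of the information matrix of Louis (1982). Their theory gives consistency and asymptotic normality when the truth is a spline and the smoothing parameters are non-random. They left the error in the information matrix as an open problem.

Binary responses need a second approximation, because the normal expectation of $\ln(1+e^\eta)$ has no closed form. Hui et al. (2019) follow Blei and Lafferty (2007) and apply Jensen's inequality. Other choices are the quadratic bounds of Böhning and Lindsay (1988) and Jaakkola and Jordan (2000), the latter being equivalent to mean field Pólya–gamma augmentation (Durante and Rigon, 2019). A further choice is the bound of Saul et al. (1996), which Knowles and Minka (2011) call the tilted bound.

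It has long been observed that some of these bounds understate posterior variances (Jaakkola and Jordan, 2000; Knowles and Minka, 2011). Their theory, however, mostly concerns consistency, risk and computation under a given prior, and its conclusions are favorable (Ghosh et al., 2022; Roy et al., 2025; Caprio et al., 2026; Nguyen et al., 2026). Katsevich and Rigollet (2024) analyze the normal VA without a further bound, and Goplerud et al. (2023) quantify the variance lost by factorizing it.

In a GAM, an understated posterior variance need not cause undercoverage. The exact posterior variance of a spline exceeds its sampling variance, so there is a margin to spare (Krivobokova et al., 2010; Shang and Cheng, 2013; Yang et al., 2017). The bound also enters the choice of smoothing parameters, and hence the estimate itself. Earlier studies of coverage with estimated smoothing, such as Nychka (1988), Marra and Wood (2012) and Sniekers and van der Vaart (2015), concern exact or Laplace posteriors. They do not say which variational bounds can be trusted.

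This article answers that question. Its contributions are as follows.

1. Under the conditions of Section 5, we find the limiting smoothing parameters, information matrix and coverage probabilities for every bound in a broad class. This gives necessary and sufficient conditions for valid intervals, and a zero–one law for bands away from its threshold.
2. We prove a finite sample inequality showing that, with one smooth term and a first order penalty, the common bounds erase the signal when outcomes are sufficiently rare.
3. We show that the tilted bound is optimal among jointly convex bounds and avoids these failures, and we give a globally convergent algorithm for it at given smoothing parameters.

All proofs are in the Appendix.

## 2 Generalized Additive Models

Let $b(\eta)=\ln(1+e^\eta)$. Given covariates $x_i$ and $u_i\in[0,1]^q$, the responses $y_1,\dots,y_n$ are independent Bernoulli variables with means $b'(\eta_i^0)$, where
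$$\eta^0(x,u)=x^\top\kappa^0+\sum_{j=1}^q f_j(u_j).$$

Let $\mathcal S$ be the space of cubic splines on $[0,1]$ with $K$ equal knot intervals, written in the P-spline basis of translates of one B-spline (Eilers and Marx, 1996). For a spline $s$ with coefficients $\beta_l$, the difference penalty of order $m\in\{1,2\}$ is
$$J(s)=K^{2m-1}\sum_l(\Delta^m\beta_l)^2 .$$
We write $J(\cdot,\cdot)$ for its bilinear form. The case $m=1$ corresponds to Hui et al. (2019), and $m=2$ is a common software default.

The penalty vanishes on polynomials of degree below $m$, which we move to the parametric component. Thus $x$ consists of the constant 1, the $u_j$ if $m=2$, and possibly further covariates $x^\circ$. Each $f_j$ is orthogonal to these polynomials in $L^2[0,1]$. It is modeled in the corresponding subspace $\mathcal S^\circ\subset\mathcal S$, of dimension $d_0$. The model space is
$$\mathcal V=\Big\{x^\top\kappa+\sum_j s_j(u_j):s_j\in\mathcal S^\circ\Big\}.$$

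In a basis of $\mathcal S^\circ$, write $s_j(u)=z(u)^\top\beta_j$ and $J(s_j)=\beta_j^\top S\beta_j$. The matrix $S$ is positive definite. The mixed model takes $\beta\sim\mathcal N(0,S_\lambda^{-1})$, where $S_\lambda$ is block diagonal with blocks $\lambda_jS$. We stack the $z(u_{ij})$ into $z_i$, and let $X$ and $Z$ have rows $x_i^\top$ and $z_i^\top$.

## 3 Variational Approximations for Bernoulli Responses

### 3.1 Bounds and Their Curvature

For a variational distribution $\mathcal N(a,A)$ with unstructured $A$, put $\eta_i=x_i^\top\kappa+z_i^\top a$ and $v_i=z_i^\top Az_i$. Let $\zeta$ be standard normal. A twice continuously differentiable function $B$ on $\mathbb R\times[0,\infty)$ is called a *bound* if:

- **(B1)** $B(\eta,v)\ge \mathrm E\,b(\eta+v^{1/2}\zeta)$, with equality at $v=0$.
- **(B2)** $W=2\,\partial B/\partial v$ is positive and bounded, and $\ln W$ is Lipschitz.
- **(B3)** $B(\eta,t^2)$ is convex in $t$.

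The associated variational log-likelihood is
$$\underline\ell_B=\sum_{i=1}^n\{y_i\eta_i-B(\eta_i,v_i)\}-\mathrm{KL}\{\mathcal N(a,A)\,\|\,\mathcal N(0,S_\lambda^{-1})\}.\tag{1}$$

Put $\hat s_j(u)=z(u)^\top\hat a_j$, $\hat\mu_i=\partial_\eta B(\hat\eta_i,\hat v_i)$ and $\hat w_i=W(\hat\eta_i,\hat v_i)$. Let $\hat A_j$ be the $j$th diagonal block of $\hat A$. The stationary points of (1) are characterized by
$$\sum_i(y_i-\hat\mu_i)\phi(x_i,u_i)=\sum_j\hat\lambda_jJ(\hat s_j,\phi_j)\quad\text{for all }\phi\in\mathcal V,\tag{2}$$
$$\hat A^{-1}=S_{\hat\lambda}+\sum_i\hat w_iz_iz_i^\top,\tag{3}$$
$$\hat\lambda_jJ(\hat s_j)=k_j,\qquad\text{where }k_j=d_0-\hat\lambda_j\operatorname{tr}(S\hat A_j).\tag{4}$$
Equation (4) says that $\hat\lambda_j$ is a fixed point of the closed-form update of Hui et al. (2019).

The *curvature ratio* of a bound is
$$r(\eta)=W(\eta,0)/b''(\eta).$$
Differentiating (B1) at $v=0$ shows that $r\ge1$. Table 1 gives the main examples, with $\mathrm{Ent}(\mu)=-\mu\ln\mu-(1-\mu)\ln(1-\mu)$.

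*Table 1: Bounds and their curvature ratios.*

| Name | $B(\eta,v)$ | $r(\eta)$ |
|---|---|---|
| Exact expectation | $\mathrm E\,b(\eta+v^{1/2}\zeta)$ | $1$ |
| Jensen | $b(\eta+v/2)$ | $1+e^\eta$ |
| Jaakkola–Jordan | $\eta/2+\ln[2\cosh\{(\eta^2+v)^{1/2}/2\}]$ | $\sinh(\eta)/\eta$ |
| Böhning | $b(\eta)+v/8$ | $\cosh^2(\eta/2)$ |
| Tilted, $B^*$ | $\max_{0\le\mu\le1}\{\mu\eta+\mathrm{Ent}(\mu)+v\mu(1-\mu)/2\}$ | $1$ |

### 3.2 The Tilted Bound

Two properties make a bound convenient. If $B$ is jointly convex in $(\eta,v)$, then (1) is concave in $(\kappa,a,A)$. The Jensen and Böhning bounds have this property. Alternatively, $B$ may be *quadratic*, which permits conjugate updates. This means that $B(\eta,v)=\mathrm E\,Q(\eta+v^{1/2}\zeta)$ for a quadratic polynomial $Q\ge b$, which may depend on $(\eta,v)$.

**Theorem 1.**

(a) *The functions in Table 1 are bounds, with the stated curvature ratios.*

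(b) *$B^*$ is jointly convex, and every jointly convex bound satisfies $B\ge B^*$.*

(c) *Every quadratic bound is at least the Jaakkola–Jordan bound, and so has $r(\eta)\ge\sinh(\eta)/\eta$.*

Part (c) is a form of a known optimality property (de Leeuw and Lange, 2009). Part (b) singles out $B^*$. Its fitted values satisfy
$$\operatorname{logit}\hat\mu_i=\hat\eta_i+(1/2-\hat\mu_i)\hat v_i,\qquad \hat w_i=\hat\mu_i(1-\hat\mu_i),$$
whereas the Jensen bound has offset $\hat v_i/2$ and weight $\hat\mu_i$. Also, $B^*(\eta,v)=\eta+B^*(-\eta,v)$, so the fit does not depend on which outcome is labeled 1.

For given $\lambda$, put $L=\max_iz_i^\top S_\lambda^{-1}z_i/2$. Starting from any $\mu^{(0)}\in(0,1)^n$, repeat the following steps.

1. Set $A=\{S_\lambda+\sum_i\mu_i^{(t)}(1-\mu_i^{(t)})z_iz_i^\top\}^{-1}$ and $v_i=z_i^\top Az_i$.
2. Fit a logistic regression on $(X,Z)$ with penalty $(1+L)\beta^\top S_\lambda\beta/2$ and offsets $\{(1/2-\mu_i^{(t)})v_i+L\operatorname{logit}\mu_i^{(t)}\}/(1+L)$. Let $\mu^{(t+1)}$ be its fitted probabilities.

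**Theorem 2.** *Suppose $X$ has full column rank and the logistic regression of $y$ on $X$ has a finite maximum likelihood estimate. Then $\underline\ell_{B^*}$ has a unique maximizer for each $\lambda$, and its fitted values satisfy*
$$\mathrm{KL}(\hat\mu\,\|\,\mu^{(t)})\le\Big(\frac L{1+L}\Big)^t\,\mathrm{KL}(\hat\mu\,\|\,\mu^{(0)}),$$
*where the divergence is between products of Bernoulli distributions.*

The rate involves only the largest prior variance of a linear predictor. It has no other dependence on the sample size, the dimension or the design.

## 4 Inference

We study three tools proposed by Hui et al. (2019). Let $t_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\hat V_j(u)=z(u)^\top\hat A_jz(u)$.

The *pointwise interval* for $f_j(u)$ is $\hat s_j(u)\pm t_\alpha\hat V_j(u)^{1/2}$.

The *simultaneous band* replaces $t_\alpha$ by the $1-\alpha$ quantile of
$$\sup_{0\le u\le1}|z(u)^\top(\beta_j-\hat a_j)|/\hat V_j(u)^{1/2},\qquad\beta\sim\mathcal N(\hat a,\hat A).$$
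Using the $1-\alpha/2$ quantile of the one-sided supremum gives the same results.

The *variational information matrix* for $(\kappa,\lambda)$ is
$$I_{\mathrm v}=\hat{\mathrm E}\{-\nabla^2\ell_{\rm com}-(\nabla\ell_{\rm com})(\nabla\ell_{\rm com})^\top\}.$$
Here $\ell_{\rm com}$ is the joint log-likelihood of $(y,\beta)$, the derivatives are evaluated at $(\hat\kappa,\hat\lambda)$, and $\hat{\mathrm E}$ averages over $\beta\sim\mathcal N(\hat a,\hat A)$. Wald intervals for $\kappa$ use the corresponding block of $I_{\mathrm v}^{-1}$.

## 5 Asymptotic Theory

To accommodate rare outcomes, we let the intercept $\kappa_1^0$ depend on $n$. Put $\epsilon=b''(\kappa_1^0)$ and $N=n\epsilon$, so that $N$ has the order of the expected count of the rarer outcome. Apart from $K$, all other features of the model are fixed. We assume the following.

- **(C1)** The pairs $(x_i^\circ,u_i)$ are independent and identically distributed, and $x^\circ$ is bounded with non-singular covariance. The conditional density of $u$ given $x^\circ$ is bounded away from zero, and it and its derivatives in $u$ up to order two are bounded.
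- **(C2)** Each $f_j$ is twice continuously differentiable and not identically zero.
- **(C3)** $N\to\infty$ and $K\ge N^{1/(2m)}$.
- **(C4)** Either $\kappa_1^0$ is fixed, or $\kappa_1^0\to-\infty$ and $W\le C\,\partial_\eta B$ for some constant $C$.

There is no upper limit on $K$. With a fixed intercept, every bound is allowed. The second option in (C4) is available for the exact, tilted and Jensen bounds. By symmetry, the results for the exact and tilted bounds also hold when $\kappa_1^0\to+\infty$.

A *solution* is any point satisfying (2)–(4) with $\ln N\le\hat\lambda_j<\infty$ for all $j$. It need not be a global maximizer.

Let $\mathbb P$ denote expectation over the covariates, and let $p_j$ be the density of $u_j$. Define
$$w=b''(\eta^0)/\epsilon,\quad\tilde w=r(\eta^0)w,\quad w_j(u)=p_j(u)\mathrm E(w\mid u_j=u),\quad\tilde w_j(u)=p_j(u)\mathrm E(\tilde w\mid u_j=u).$$
Then $r_j=\tilde w_j/w_j$ is a local average of the curvature ratio. Let $\mathcal H$ consist of the sums $\sum_jg_j(u_j)$, with each $g_j\in L^2[0,1]$ orthogonal to the polynomials of degree below $m$. For $\omega\in\{w,\tilde w\}$, define the matrix $\mathcal I(\omega)$ by
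$$c^\top\mathcal I(\omega)c=\mathbb P\{w(c^\top x)^2\}-\max_{g\in\mathcal H}\big[2\mathbb P\{w(c^\top x)g\}-\mathbb P(\omega g^2)\big].$$
Thus $N\mathcal I(w)$ is the efficient information for $\kappa$, and $\mathcal I(\tilde w)\succeq\mathcal I(w)$. Finally, put
$$\sigma=N^{-m/(2m+1)},\qquad\theta=1-\frac1{2m},\qquad c_m=\frac1{2m\sin\{\pi/(2m)\}}.$$

### 5.1 Estimation

**Theorem 3.** *Let $B$ be a bound and assume (C1)–(C4). With probability tending to one, the maximum of (1) subject to $\min_j\lambda_j\ge\ln N$ is attained, and every maximizer is a solution. Every sequence of solutions satisfies*
$$\hat\lambda_j=\{1+o_p(1)\}\,N^{1/(2m+1)}\left[\frac{c_m\int\{\tilde w_j^{1/(2m)}-w_j^{1/(2m)}/(2m)\}}{\int(f_j^{(m)})^2}\right]^{2m/(2m+1)}.$$
*Moreover, $\|\hat s_j-f_j\|_2=O_p(\sigma)$, $\|\hat s_j-f_j\|_\infty=O_p(\sigma\ln^{1/2}N)$, and*
$$\{N\mathcal I(w)\}^{1/2}(\hat\kappa-\kappa^0)\xrightarrow{d}\mathcal N(0,I).$$

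Under these conditions, the bound changes the smoothing parameters by a constant factor and leaves $\hat\kappa$ efficient. Its effect on inference is much larger.

### 5.2 Coverage

**Theorem 4.** *Under the conditions of Theorem 3, every sequence of solutions has the following properties.*

(a) *The $\kappa$ block of $NI_{\mathrm v}^{-1}$ is $\mathcal I(\tilde w)^{-1}+o_p(1)$. For $c\ne0$, the Wald interval for $c^\top\kappa^0$ therefore has coverage*
$$2\Phi\left[t_\alpha\left\{\frac{c^\top\mathcal I(\tilde w)^{-1}c}{c^\top\mathcal I(w)^{-1}c}\right\}^{1/2}\right]-1+o(1).$$

(b) *Put $\tau_j(u)^2=\theta\,r_j(u)^\theta$. For each $u\in(0,1)$, the pointwise interval has coverage $2\Phi\{t_\alpha/\tau_j(u)\}-1+o(1)$.*

(c) *Put $r_*=\theta^{-1/\theta}$, so that $r_*=4$ for $m=1$ and $r_*=(4/3)^{4/3}$ for $m=2$. For every $\alpha\in(0,1)$, the probability that the band covers $f_j$ on all of $[0,1]$ tends to one if $\limsup_n\max_ur_j(u)<r_*$, and to zero if $\liminf_n\max_ur_j(u)>r_*$.*

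**Corollary 1.** *Fix a bound, and consider all models that satisfy (C1)–(C3) with a fixed intercept.*

(a) *If $r\equiv1$, every Wald interval has limiting coverage $1-\alpha$. Otherwise, the infimum of the limiting coverage over these models is zero.*

(b) *The pointwise intervals have limiting coverage at least $1-\alpha$, at every interior point of every such model, if and only if $\sup_\eta r(\eta)\le r_*$.*

The Jensen bound and every quadratic bound fail both criteria. The tilted bound meets both, and its bands have coverage tending to one.

To interpret part (a), suppose $\eta^0$ is nearly constant and the smooth terms explain a fraction $\varrho$ of the variance of a single parametric covariate. The reported variance is then about $(1-\varrho)/(1-\varrho/r)$ times the true one. For the Jensen bound at success probability $1/2$, nominal 95% intervals have limiting coverage near 89% when $\varrho=0.5$, and near 74% when $\varrho=0.8$. The treatment indicator in the simulations of Hui et al. (2019) was unrelated to the smoothed covariates, which is consistent with the good coverage they report.

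When $u_1$ is the only covariate, $r_1(u)=r\{\eta^0(u)\}$, and the thresholds can be stated in terms of the success probability $p$. Table 2 lists them.

*Table 2: Success probabilities for which $r<r_*$, rounded to three decimals.*

| Bound | $m=1$ | $m=2$ |
|---|---|---|
| Jensen | $p<0.750$ | $p<0.319$ |
| Jaakkola–Jordan | $0.037<p<0.963$ | $0.172<p<0.828$ |
| Böhning | $0.067<p<0.933$ | $0.218<p<0.782$ |
| Tilted or exact | all $p$ | all $p$ |

For example, suppose $m=1$ and $p(u)$ lies between $0.8$ and $0.9$. The coverage of the Jensen band tends to zero. After the labels 0 and 1 are exchanged, it tends to one.

### 5.3 Rare Outcomes

Variances can be recomputed after fitting. The next failure cannot be repaired in that way, because it affects the fitted curve. The statement is deterministic.

**Theorem 5.** *Let $m=q=1$ and $x_i=1$. Let $n_0\ge1$ be the count of the rarer outcome, and put $D=n_0\ln(en/n_0)$. Suppose that $K\ge144D$, and that every interval $I\subset[0,1]$ of length at least $1/(36D)$ contains at least $c_0n|I|$ design points, where $c_0>0$. Let $B$ be any quadratic bound, or let it be the Jensen bound with 0 as the rarer outcome.*

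*There are $c,C>0$, depending only on $c_0$, with the following property. If*
$$\Delta_n=n_0^3\ln^4(en/n_0)/n\le c,$$
*then every $(\kappa,a,A,\lambda)$ at which $\underline\ell_B$ is at least the maximized log-likelihood of the intercept-only model satisfies*
$$\sup_u|z(u)^\top a|^2\le C\Delta_n.$$

The intercept-only likelihood is approached as $\lambda\to\infty$. Hence the theorem applies to every maximizer, with or without a lower limit on $\lambda$.

Consider a model satisfying (C1) and (C2) in which zeros are rare, with $N\to\infty$, $N^3\ln^4n=o(n)$ and $K\ge n^{1/2}$. The hypotheses of Theorem 5 hold with probability tending to one. The Jensen and quadratic fits therefore tend uniformly to zero, whatever $f_1$ is. On the same data, Theorem 3 shows that the tilted fit estimates $f_1$ in $L^2$ at rate $N^{-1/3}$, and Theorem 4 shows that its band covers $f_1$ with probability tending to one.

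## 6 Discussion

Consistency and efficiency of a variational estimate do not establish the validity of the accompanying inference. With a fixed intercept, all the bounds considered here have both properties, yet their limiting coverage ranges from zero to one. The curvature ratio determines what happens, and it is obtained by differentiating the bound once. Our results support using the tilted bound in place of the Jensen bound. The objective remains concave at given smoothing parameters, and it can still be maximized by logistic regressions with offsets.

Several cases remain open. We have not treated smooth terms that vanish identically, fixed points with some $\lambda_j<\ln N$, or bands exactly at the threshold. Theorems 3 and 4 concern fixed functions and do not claim uniformity over a smoothness class. The zero–one law operates on a scale of order $\ln^{1/2}N$, so the transition will be gradual in moderate samples. We have not studied it by simulation.

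## Appendix: Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$, $K$ or $\lambda$. We use $\lesssim$ and $\asymp$ accordingly.

### A.1 Proof of Theorem 1

The maximizing $\mu$ in $B^*$ solves $\operatorname{logit}\mu=\eta+(1/2-\mu)v$. For $Y\sim\mathcal N(\eta,v)$, the argument of Saul et al. (1996) gives
$$\mathrm E\,b(Y)=\mu\eta+\mathrm E\ln\{e^{-\mu Y}+e^{(1-\mu)Y}\}\le\mu^2v/2+b(\operatorname{logit}\mu)=B^*(\eta,v).$$
As a maximum of affine functions, $B^*$ is jointly convex, with $\partial_\eta B^*=\mu$ and $W=\mu(1-\mu)$. The gradient of $\operatorname{logit}\mu$ is $(1,1/2-\mu)/\{1+v\mu(1-\mu)\}$, so $\ln W$ is Lipschitz.

For the other four functions, (B1) is classical. Their weights $W$ are, in order,
$$\mathrm E\,b''(Y),\qquad b'(\eta+v/2),\qquad\sum_{l\ge1}\frac2{\eta^2+v+(2l-1)^2\pi^2},\qquad\frac14 .$$
The series equals $\tanh(t/2)/(2t)$ with $t=(\eta^2+v)^{1/2}$. These expressions give the ratios in Table 1. They also give (B2), since $|b'''|\le b''$ and $|b''''|\le b''$. Each of the five functions is either an expectation of convex functions of $v^{1/2}$, or a convex increasing function of $v$ or of $t$. This proves (B3).

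A jointly convex bound lies above its tangent plane at $(\operatorname{logit}\mu,0)$. Since $r\ge1$, that plane is at least $\mu\eta+\mathrm{Ent}(\mu)+v\mu(1-\mu)/2$. Maximizing over $\mu$ proves (b).

For (c), let $Y'$ take the values $\pm(\eta^2+v)^{1/2}$ and have mean $\eta$. It has variance $v$, so $\mathrm EQ(Y)=\mathrm EQ(Y')\ge\mathrm E\,b(Y')$. The last expression is the Jaakkola–Jordan bound. ∎

### A.2 Proof of Theorem 2

We combine a dual formulation, as in Khan et al. (2013), with the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018).

On $\mathcal M=\{\mu\in[0,1]^n:X^\top(y-\mu)=0\}$, put $\omega_i=\mu_i(1-\mu_i)$ and
$$F(\mu)=-\sum_i\mathrm{Ent}(\mu_i)+\tfrac12(y-\mu)^\top ZS_\lambda^{-1}Z^\top(y-\mu),\qquad\Omega(\mu)=-\tfrac12\ln\det\Big(S_\lambda+\sum_i\omega_iz_iz_i^\top\Big).$$
Let $A$ be the inverse of the matrix in $\Omega$, and put $C_{il}=z_i^\top Az_l$ and $v_i=C_{ii}$. Then
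$$\partial_i\Omega=-(1/2-\mu_i)v_i,\qquad\partial_i\partial_l\Omega=v_i1\{i=l\}+\tfrac12(1-2\mu_i)C_{il}^2(1-2\mu_l).$$
The matrix $(C_{il}^2)$ is positive semidefinite. Since $\sum_lC_{il}^2\omega_l\le v_i$, the Schur test bounds it above by $\operatorname{diag}(v_i/\omega_i)$. Using $(1-2\mu_i)^2=1-4\omega_i$ and $v_i\le2L$, we obtain
$$0\preceq\nabla^2\Omega\preceq L\operatorname{diag}(1/\omega_i).\tag{5}$$

By assumption $\mathcal M$ meets the open cube. The entropy has infinite slope at the boundary, so the strictly convex function $F+\Omega$ has its minimizer $\hat\mu$ in the open cube. With $a=S_\lambda^{-1}Z^\top(y-\hat\mu)$ and Lagrange multiplier $\kappa$, its stationarity condition is $\operatorname{logit}\hat\mu_i=\eta_i+(1/2-\hat\mu_i)v_i$. Hence (2) and (3) hold, and we have found the unique maximizer of the strictly concave function $\underline\ell_{B^*}$.

Comparing stationarity conditions also shows that $\mu^{(t+1)}$ minimizes over $\mathcal M$ the function
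$$\Psi(\mu)=F(\mu)+\Omega(\mu^{(t)})+\nabla\Omega(\mu^{(t)})^\top(\mu-\mu^{(t)})+L\,\mathrm{KL}(\mu\|\mu^{(t)}).$$
By (5), $F+\Omega\le\Psi\le F+\Omega+L\,\mathrm{KL}(\cdot\|\mu^{(t)})$. Since $\Psi+(1+L)\sum_i\mathrm{Ent}(\mu_i)$ is convex,
$$(1+L)\mathrm{KL}(\hat\mu\|\mu^{(t+1)})\le\Psi(\hat\mu)-\Psi(\mu^{(t+1)})\le L\,\mathrm{KL}(\hat\mu\|\mu^{(t)}).\qquad∎$$

### A.3 A Lemma on Spline Kernels

Let $\omega$ be a weight on $[0,1]$ with $c\le\omega\le C$ and Lipschitz constant at most $C$. For $1/K\le h\le1$, equip $\mathcal S$ with the norm
$$\|s\|^2=\int\omega s^2+h^{2m}J(s).$$
Let $G_u$ represent evaluation at $u$, so that $\langle G_u,s\rangle=s(u)$. Let $\mathcal K$ have Fourier transform $(1+t^{2m})^{-1}$. Then $\mathcal K(0)=c_m$, $\int\mathcal K^2=\theta c_m$ and $\int t^m\mathcal K(t)\,dt=0$.

The next lemma is a version of the equivalent kernel of Silverman (1984). The decay is proved by the method of Combes and Thomas (1973).

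**Lemma 1.**

(i) *$h\|s\|_\infty^2+h^2\|s'\|_2^2\lesssim\|s\|^2$ on $\mathcal S$, and $\|s\|_\infty^2\lesssim J(s)$ on $\mathcal S^\circ$.*

(ii) *$|G_u(u')|\lesssim h^{-1}e^{-c|u-u'|/h}$ and $G_u(u)\asymp h^{-1}$. Also, $\int\omega G_uP=P(u)$ for polynomials $P$ of degree below $m$.*

(iii) *If $Kh\to\infty$ and $\min(u,1-u)/h\to\infty$, then uniformly in $t$,*
$$hG_u(u+ht)-\omega(u)^{-\theta}\mathcal K\{\omega(u)^{1/(2m)}t\}\to0.$$
*Consequently, $G_u(u)\sim c_m/\{h\omega(u)^\theta\}$ and $\int\omega G_u^2\sim\theta c_m/\{h\omega(u)^\theta\}$.*

*Proof.* The derivative $s^{(m)}$ has B-spline coefficients $K^m\Delta^m\beta_l$. Jensen's inequality gives $\|s^{(m)}\|_2^2\le J(s)$, and (i) follows from the Sobolev interpolation and Poincaré inequalities.

Local linear independence of B-splines gives $\max_l|\beta_l|\lesssim\|s\|_\infty$. Together with (i), it also gives
$$K^{-1}(Kh)^{2k}\sum_l(\Delta^k\beta_l)^2\lesssim\|s\|^2,\qquad0\le k\le m.$$
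Let $M_\gamma$ multiply $\beta_l$ by $e^{\gamma(t_l-u)/h}$, where $t_l$ is the center of the $l$th B-spline. The Gram matrix is banded, and
$$\Delta^m(e^{al}\beta_l)=e^{al}(e^a\Delta+e^a-1)^m\beta_l.$$
Taking $a=\pm\gamma/(Kh)$, we obtain
$$|\langle M_\gamma s,M_{-\gamma}s\rangle-\|s\|^2|\le C|\gamma|\,\|s\|^2,\qquad|\gamma|\le1.$$
For a small fixed $|\gamma|$ and $s=M_\gamma G_u$, this yields $\|s\|^2/2\le(M_\gamma s)(u)\lesssim h^{-1/2}\|s\|$. The coefficients of $s$ are therefore $O(1/h)$. Using both signs of $\gamma$ proves the decay.

Polynomials of degree below $m$ are reproduced because $J$ vanishes on them. In particular $\int\omega G_u=1$, which with the decay gives $G_u(u)\ge\int\omega G_u^2\gtrsim1/h$.

For (iii), the functions $t\mapsto hG_u(u+ht)$ are equicontinuous by (i) and exponentially dominated by (ii). Take a subsequence along which they converge to $F$ and $\omega(u)\to\omega_0$. Test against the spline with coefficients $\chi\{(t_l-u)/h\}$, where $\chi$ is smooth with compact support, and sum the penalty by parts. In the limit,
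$$\int F\{\omega_0\chi+(-1)^m\chi^{(2m)}\}=\chi(0).$$
Thus $F$ has Fourier transform $(\omega_0+t^{2m})^{-1}$, which identifies every subsequential limit. ∎

### A.4 Proof of Theorem 3

**Notation.** By (B2) and (C4), $w$ and $\tilde w$ are bounded above and below and are uniformly Lipschitz. Passing to subsequences, we may assume that they converge uniformly. Put
$$h_j=(\hat\lambda_j/N)^{1/(2m)},\qquad h_0=(\ln N/N)^{1/(2m)},\qquad h_*=N^{-1/(2m+1)},\qquad\underline h=\min_{1\le j\le q}h_j.$$
Then $Kh_0\to\infty$, $Nh_0^2\to\infty$ and $\sigma^2=h_*^{2m}=1/(Nh_*)$. On $\mathcal V$, define
$$\|g\|^2=\mathbb P(wg^2)+\sum_jh_j^{2m}J(g_j).$$
By (C1), the covariate distribution is comparable to a product measure. Hence, for $g=x^\top\kappa+\sum_jg_j$,
$$\mathbb Pg^2\asymp|\kappa|^2+\sum_j\|g_j\|_2^2.$$
If all $h_j\le1$, Lemma 1(i) then gives $\|g\|_\infty\lesssim\underline h^{-1/2}\|g\|$.

Let $\mathbb P_n$ be the empirical average. Let
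$$\xi(\phi)=N^{-1}\sum_i\{y_i-b'(\eta_i^0)\}\phi(x_i,u_i),$$
which has mean zero and variance $\mathbb P(w\phi^2)/N$.

Use the values of a $C^2$ extension of $f_j$ at the points $t_l$ as B-spline coefficients, and project onto $\mathcal S^\circ$. The resulting spline $\bar f_j$ satisfies $\|\bar f_j-f_j\|_\infty\lesssim K^{-2}\le N^{-1/2}$ and $J(\bar f_j)\to\int(f_j^{(m)})^2$. Write
$$\bar\eta=x^\top\kappa^0+\sum_j\bar f_j,\qquad\hat g=\hat\eta-\bar\eta,\qquad e=\hat\eta-\eta^0,\qquad e_j=\hat s_j-f_j.$$

When all bandwidths equal $h_0$, the vector of values of an orthonormal basis of $\mathcal V$ has squared length $O(1/h_0)$ at every point. A second moment calculation shows that, for $\omega\in\{w,\tilde w\}$,
$$(g,\phi)\mapsto(\mathbb P_n-\mathbb P)(\omega g\phi)\ \text{ has Hilbert–Schmidt norm }O_p\{(nh_0^2)^{-1/2}\}=o_p(1).\tag{6}$$
This holds simultaneously for all larger bandwidths, because the norm increases with them.

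Call a point *admissible* if it satisfies (2), (3) and $\min_j\hat\lambda_j\ge\ln N$, and if for each $j$ either $\hat\lambda_j=\ln N$ or $\hat\lambda_jJ(\hat s_j)\le k_j$. Solutions are admissible. Steps 1–3 hold uniformly over admissible points.

**Step 1: Uniform consistency.** With probability tending to one, $\sum_i\hat w_i\lesssim N$. For a fixed intercept this holds because $W$ is bounded. Otherwise it follows from (C4) and $\sum_i\hat\mu_i=\sum_iy_i$.

Let $\Gamma_j=\sum_i\hat w_iz(u_{ij})z(u_{ij})^\top$. Since $\hat A_j\succeq(\Gamma_j+\hat\lambda_jS)^{-1}$,
$$k_j\le\operatorname{tr}\{(\Gamma_j+\hat\lambda_jS)^{-1}\Gamma_j\}.$$
The right side is at most $\operatorname{tr}\{(\hat\lambda_jS)^{-1}\Gamma_j\}$. It increases with $\Gamma_j$, so it is also at most $\operatorname{tr}\{(NM+\hat\lambda_jS)^{-1}(NM+\Gamma_j)\}$, where $M=\int zz^\top$. Lemma 1(i) now gives
$$k_j\lesssim\min(h_j^{-1},h_j^{-2m}).\tag{7}$$
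By (B2), (B3) and (3),
$$|\hat\mu_i-b'(\hat\eta_i)|\lesssim B(\hat\eta_i,\hat v_i)-b(\hat\eta_i)\le\hat w_i\hat v_i,\qquad\sum_i\hat w_i\hat v_i=\sum_jk_j.\tag{8}$$

Taking $\phi=\hat g$ in (2) gives
$$\epsilon^{-1}\mathbb P_n[\{b'(\hat\eta)-b'(\bar\eta)\}\hat g]+\sum_jh_j^{2m}J(\hat s_j,\hat g_j)\le\xi(\hat g)+\frac{C\|\hat g\|_\infty}{Nh_0}+CK^{-2}\mathbb P_n|\hat g|.$$
Since $b''(\eta+t)\ge b''(\eta)e^{-|t|}$, the first term is at least $c\,\mathbb P_n(w\hat g^2)/(1+\|\hat g\|_\infty)$.

If $\hat\lambda_jJ(\hat s_j)\le k_j$, then (7) gives $h_j^{2m}J(\hat s_j)^{1/2}\lesssim N^{-1/2}$. Otherwise $h_j^{2m}=\ln N/N$. In either case,
$$h_j^{2m}J(\hat s_j,\hat g_j)\ge\tfrac14h_0^{2m}J(\hat g_j)-CN^{-1/2}.$$

Write the norm of $\hat g$ at bandwidths $h_0$ as $th_0^{1/2}$. Then $\|\hat g\|_\infty+\sum_j\|\hat g_j\|_\infty\lesssim t$, and $\xi$ has dual norm $O_p\{(Nh_0)^{-1/2}\}$. Dividing by $h_0$ and using (6), we obtain
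$$t^2/(1+t)\le(1+t)\,O_p\{(Nh_0^2)^{-1/2}\}.$$
Thus $t=o_p(1)$ and $\|e\|_\infty=o_p(1)$. By (C2) and Lemma 1(i), $J(\hat s_j)\ge c$. Admissibility and (7) then give, with probability tending to one,
$$h_0\le h_j\le Ch_*\quad\text{for all }j.\tag{9}$$

**Step 2: Variances and degrees of freedom.** Since $\hat A\preceq S_{\hat\lambda}^{-1}$, we have $\hat v_i\lesssim1/\ln N$. Therefore $\hat w_i=\epsilon\tilde w(x_i,u_i)\{1+o_p(1)\}$ uniformly. By (6), the quadratic form of $\hat A^{-1}/N$ is $\{1+o_p(1)\}\|\cdot\|_\sim^2$, where the subscript indicates that $\tilde w$ replaces $w$. In particular, $\hat v_i\lesssim1/(N\underline h)$.

Let $\tilde G_u$ be the kernel of Lemma 1 for $(\tilde w_j,h_j)$. Since $\|\tilde G_u\|_1\lesssim1$,
$$g_j(u)=\langle\tilde G_u,g\rangle_\sim-\mathbb P\{\tilde w\,\tilde G_u(u_j)(g-g_j)\}=\langle\tilde G_u,g\rangle_\sim+O(\|g\|).$$
Thus the norm of $g\mapsto g_j(u)$ on the random effects space is at most $\tilde G_u(u)^{1/2}+O(1)$. Testing with $\tilde G_u$ minus its polynomial projection, which is bounded, gives the reverse inequality. The same argument applies to $g_j(u)+g_j(u')$. Hence, uniformly in $u$ and $u'$,
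$$Nz(u)^\top\hat A_jz(u')=\tilde G_u(u')+o_p(1/h_j).\tag{10}$$

We next show that
$$k_j=\{1+o_p(1)\}\,c_mh_j^{-1}\int\tilde w_j^{1/(2m)}.\tag{11}$$
As $k_j$ increases with the weights, it suffices to treat weights $\gamma\epsilon\tilde w(x_i,u_i)$ with a common factor $\gamma=1+o_p(1)$. Choose an orthonormal basis for $\|\cdot\|_\sim$ within each block. Write the precision matrix divided by $N$ as $P+O$, where $P$ is its block diagonal part.

The population off-diagonal forms have bounded integral kernels. With (6), this shows that $O$ has Hilbert–Schmidt norm $O_p(1)$. In operator norm, $P=I+o_p(1)$ and $(P+O)^{-1}=O_p(1)$. Now
$$(P+O)^{-1}=P^{-1}-P^{-1}OP^{-1}+P^{-1}O(P+O)^{-1}OP^{-1}.$$
The second term has zero diagonal blocks, and the third has trace norm $O_p(1)$. The normalized penalty matrix is block diagonal and bounded. Deleting the other components therefore changes $k_j$ by $O_p(1)$, and
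$$k_j=\{1+o_p(1)\}\,\mathbb P_n\{\tilde w\,\tilde G_{u_j}(u_j)\}+O_p(1).$$
Lemma 1 and the law of large numbers give (11).

**Step 3: The fitted roughness.** Define $\nu\in\mathcal V$ by $\langle\nu,\phi\rangle=\xi(\phi)$, and put
$$T(\lambda)=N\|\nu\|^2=\max_{\phi\in\mathcal V}\Big\{2N\xi(\phi)-N\mathbb P(w\phi^2)-\sum_j\lambda_jJ(\phi_j)\Big\}.$$
For non-random $\lambda$, its mean is the trace of the form $\mathbb P(wg\phi)$ relative to $\|\cdot\|$. The argument for (11) shows that this mean is
$$\{1+o(1)\}\sum_jc_mh_j^{-1}\int w_j^{1/(2m)}.$$
As $T$ is the squared norm of a sum of independent centered vectors, its variance is $O\{1/\underline h+1/(N\underline h^2)\}=O(1/\underline h)$.

Apply Chebyshev's inequality on a geometric grid of $O(\ln^qN)$ points, and use the monotonicity of $T$ between grid points. This gives $T/\mathrm ET=1+o_p(1)$ uniformly for $h_j\in[h_0/2,2Ch_*]$. Since $T$ is convex and $\partial T/\partial\lambda_j=-J(\nu_j)$, difference quotients give
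$$\hat\lambda_jJ(\nu_j)=\frac{c_m}{2mh_j}\int w_j^{1/(2m)}+o_p(1/\underline h).\tag{12}$$

By (8) and Taylor's theorem, (2) can be written as
$$\mathbb P(we\phi)+\sum_jh_j^{2m}J(\hat s_j,\phi_j)=\xi(\phi)+R(\phi),\tag{13}$$
where
$$|R(\phi)|\le C\,\mathbb P_n\{(e^2+\hat v)|\phi|\}+|(\mathbb P_n-\mathbb P)(we\phi)|.$$

Approximate $f_j^{(m)}$ in $L^2$ by a smooth function with compact support in $(0,1)$, and sum by parts. For every $\delta>0$ and large $K$, this gives $|J(\bar f_j,s)|\le\delta J(s)^{1/2}+C_\delta\|s\|_2$. Therefore
$$h_j^{2m}|J(\bar f_j,\phi_j)|=o(\sigma)\|\phi\|.\tag{14}$$

Use $\phi=\hat g-\nu$ in (13). By (6), (14) and $\|e\|_\infty=o_p(1)$,
$$\|\hat g-\nu\|\le o_p(1)\|\hat g\|+o_p\{(N\underline h)^{-1/2}\}.$$
Hence $\|\hat g-\nu\|=o_p\{(N\underline h)^{-1/2}\}$. Expanding $J(\bar f_j+\hat g_j)$ and using (11), (12) and (14), we find
$$\hat\lambda_jJ(\hat s_j)-k_j=Nh_j^{2m}\int(f_j^{(m)})^2-\frac{c_m}{h_j}\int\Big\{\tilde w_j^{1/(2m)}-\frac{w_j^{1/(2m)}}{2m}\Big\}+o_p(1/\underline h).\tag{15}$$
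The last integral is bounded away from zero because $\tilde w\ge w$.

**Step 4: The smoothing parameters.** With probability tending to one, the logistic log-likelihood in $\kappa$ with offset $\sum_jf_j$ has a strict local maximum. Indeed, its score at $\kappa^0$ is $O_p(N^{1/2})$ and its curvature nearby is of order $N$. Thus $X$ does not separate the responses. Since $B\ge b$, the function (1) attains its maximum when $\lambda$ is restricted to any box $[\ln N,\Lambda]^q$.

We have $2\lambda_j\,\partial\underline\ell_B/\partial\lambda_j=k_j-\lambda_jJ(s_j)$, so these maximizers are admissible. By (9) they are bounded independently of $\Lambda$. The maximum over $[\ln N,\infty)^q$ is therefore attained.

At such a maximizer, and at any solution, the left side of (15) is non-negative for all $j$. Applying this to the smallest bandwidth gives $\underline h\ge ch_*$. The lower constraint is thus inactive, so (4) holds. Setting (15) equal to zero gives the formula for $\hat\lambda_j$. It also follows that $\|\hat g\|=O_p(\sigma)$, $\|e_j\|_2=O_p(\sigma)$ and $J(\hat s_j)=O_p(1)$.

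**Step 5: The parametric component.** We use the following consequence of the matrix Bernstein inequality (Tropp, 2015, Chapter 7). Let $\psi_i$ be independent and identically distributed vectors with $|\psi_i|^2\le M$ and $\mathrm E\psi_i\psi_i^\top\preceq I$, where $M\ge2$ and $M\ln M\le n$. Then their empirical second moment matrix has operator norm error $O_p\{(M\ln M/n)^{1/2}\}$, whatever the dimension. Since $\underline h\ge ch_*$, this gives
$$|(\mathbb P_n-\mathbb P)(wg\phi)|\le O_p(\sigma\ln^{1/2}N)\,\|g\|\,\|\phi\|\qquad(g,\phi\in\mathcal V).\tag{16}$$

Let $\phi$ be a non-random function of the form $x^\top c+\sum_j\phi_j(u_j)$, with $c$ bounded and each $\phi_j$ having two bounded derivatives. Apply (13) to its spline approximation. By (16) and $\sigma^2\ln^{1/2}N=o(N^{-1/2})$,
$$\mathbb P(we\phi)=\xi(\phi)+o_p(N^{-1/2}).\tag{17}$$
Here the non-random part $\bar\eta-\eta^0$ of $e$ contributes $O_p(K^{-2}n^{-1/2})$ to the empirical process term.

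Let $\sum_j\gamma_j$ be the $L^2(w\mathbb P)$ projection of a coordinate $x_k$ onto $\mathcal H$. Its normal equations say that $w_j(u)\gamma_j(u)$ differs by a polynomial of degree below $m$ from
$$p_j(u)\,\mathrm E\Big\{w\Big(x_k-\sum_{l\ne j}\gamma_l\Big)\,\Big|\,u_j=u\Big\}.$$
By (C1) and (C2), each $\gamma_j$ has two bounded derivatives. Taking $\phi=x_k-\sum_j\gamma_j$ in (17) makes its left side the $k$th coordinate of $\mathcal I(w)(\hat\kappa-\kappa^0)$. Lindeberg's theorem gives the asserted normality.

Smooth functions are dense, so (17) also shows that the bounded sequence $e/\sigma$ tends weakly to zero in probability. This convergence is uniform over compact sets of linear functionals.

**Step 6: A uniform expansion.** Let $G_u$ be the kernel for $(w_j,h_j)$. Let $h_j^0$ be the non-random equivalent of $h_j$ from Step 4, and let $G_u^0$ be the kernel for $(w_j,h_j^0)$. Lemma 1(i) and differentiation of the defining equation give
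$$\|G_u-G_{u'}\|\lesssim h_*^{-1/2}(|u-u'|/h_*)^{1/2},\qquad\|\partial G_u/\partial\ln h_j\|\lesssim h_*^{-1/2}.\tag{18}$$

If $\|\phi\|\le\rho h_*^{-1/2}$, then $\xi(\phi)/\sigma$ has variance $O(\rho^2)$ and summands $O(\rho\sigma)$. Fix $\delta\in(0,1)$, and use grids of mesh $\delta2^{-l}$ in $(u/h_j^0,\ln h)$ over $|\ln(h/h_j^0)|\le\delta$. Level $l$ has $O\{4^l/(\delta h_*)\}$ neighboring increments of $\xi(G_u)$. By Bernstein's inequality, each exceeds
$$C\sigma(\delta2^{-l})^{1/2}\{(l+\ln N)^{1/2}+\sigma(l+\ln N)\}$$
with probability at most $2e^{-2(l+\ln N)}$. Summing over $l$ shows that, with probability tending to one,
$$\sup_{|u-u'|\le\delta h_j^0}|\xi(G_u)-\xi(G_{u'}^0)|\le C\sigma(\delta\ln N)^{1/2}.\tag{19}$$
A union bound on the coarsest grid then gives $\sup_u|\xi(G_u)|=O_p(\sigma\ln^{1/2}N)$.

Taking $\phi=G_u(u_j)$ in (13) yields
$$e_j(u)=\xi(G_u)+\mathrm{bias}(u)-\mathbb P\{w(e-e_j)G_u(u_j)\}+R(G_u),$$
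where $\mathrm{bias}(u)=\int w_jG_uf_j-f_j(u)$. We bound the last three terms in turn.

By polynomial reproduction and exponential decay, $\mathrm{bias}(u)=O_p(\sigma)$ uniformly. At a fixed interior point it is $o_p(\sigma)$, by Lemma 1(iii) and $\int t^m\mathcal K(t)\,dt=0$.

The third term pairs $\hat\kappa-\kappa^0$ with a bounded vector, and each $e_l$, $l\ne j$, with a bounded and uniformly Lipschitz function. It is uniformly $o_p(\sigma)$ by Step 5.

Finally, counting design points in cells of length $h_*$ gives $\sup_u\mathbb P_n|G_u|=O_p(1)$. With (16), this shows that
$$\sup_u|R(G_u)|\le O_p(1)\|e\|_\infty^2+o_p(\sigma).$$
Initially $\|e\|_\infty^2=O_p(\sigma^2/h_*)=O_p(\sigma)$. The expansion then gives $\|e_j\|_\infty=O_p(\sigma\ln^{1/2}N)$ for all $j$. Substituting this back, we obtain, uniformly in $u$,
$$e_j(u)=\xi(G_u)+\mathrm{bias}(u)+o_p(\sigma).\tag{20}$$
This completes the proof. ∎

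### A.5 Proof of Theorem 4 and Corollary 1

We prove (b) and (c) first, since they follow from (20).

**Part (b).** Integrate the second bound in (18) over $|\ln(h/h_j^0)|\le\delta$. At a fixed $u$, the largest change in $\xi(G_u)$ over this range has expectation $O(\delta\sigma)$. Hence $e_j(u)=\xi(G_u^0)+o_p(\sigma)$ for $u\in(0,1)$. By Lemma 1 and (10),
$$\operatorname{Var}\xi(G_u^0)\sim\frac{\theta c_m}{Nh_j^0\,w_j(u)^\theta},\qquad\hat V_j(u)=\frac{\{1+o_p(1)\}c_m}{Nh_j^0\,\tilde w_j(u)^\theta}.\tag{21}$$
The ratio is $\tau_j(u)^2+o_p(1)$, and Lindeberg's theorem proves (b).

**Part (c).** Put $a_N=\{2\ln(1/h_*)\}^{1/2}$ and $d_N=h_*\ln^2N$. Relations (21) hold uniformly on $[d_N,1-d_N]$, and $\hat V_j\asymp\sigma^2$ on all of $[0,1]$. We claim that
$$\sup_u|e_j(u)|/\hat V_j(u)^{1/2}=\{\max_u\tau_j(u)+o_p(1)\}\,a_N.\tag{22}$$

For the upper bound, apply Bernstein's inequality to $\xi(G_u^0)$ on a grid of mesh $\delta h_j^0$. The $O(1/h_*)$ points in $[d_N,1-d_N]$ contribute at most the right side of (22). The remaining $O(\ln^2N)$ points contribute $O_p\{(\ln\ln N)^{1/2}\}$. Now use (19) and (20), and let $\delta\to0$.

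For the lower bound, choose an interior interval of fixed length on which $\tau_j\ge\max\tau_j-\delta$. Place points in it at spacing $3d_N$, and truncate their kernels $G_u^0$ at distance $d_N$. By Lemma 1(ii), the error is smaller than any power of $1/N$. Given the covariates, the truncated sums are independent, and (6) shows that their variances still satisfy (21).

Kolmogorov's lower exponential inequality (Stout, 1974, Theorem 5.2.2) applies to a sum of independent centered variables with total variance one and summands bounded by $\rho$. It states that the sum exceeds $t$ with probability at least $\exp[-\{1+o(1)\}t^2/2]$ when $t\to\infty$ and $\rho t\to0$. Here $\rho=O(\sigma)$, and the number of sums is $h_*^{-1+o(1)}$. The largest standardized sum is therefore at least $\{1-o_p(1)\}a_N$, which proves (22).

Now consider the standardized normal process that defines the band. Its increments have variance $O(|u-u'|/h_*)$, by Step 2 and Lemma 1(i). The same grid argument bounds its supremum by $\{1+o_p(1)\}a_N$. By (10), its correlations at distance at least $d_N$ are uniformly $o_p(1)$. Slepian's comparison with an equicorrelated normal vector gives the matching lower bound. Every fixed quantile of the one-sided or two-sided supremum is thus $\{1+o_p(1)\}a_N$.

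Comparing this with (22) proves (c), because $\tau_j(u)<1$ exactly when $r_j(u)<r_*$.

**Part (a).** Multiply the row and column of $I_{\mathrm v}$ belonging to $\lambda_j$ by $\hat\lambda_j$. This leaves the $\kappa$ block of the inverse unchanged. Under the variational distribution, write $Y_i=x_i^\top\hat\kappa+z_i^\top\beta$. The scores are
$$U=\sum_ix_i\{y_i-b'(Y_i)\},\qquad U_j=\tfrac12(d_0-\hat\lambda_j\beta_j^\top S\beta_j).$$
By (4), $\hat{\mathrm E}U_j=0$. By (2) and (8), $\hat{\mathrm E}U=O_p(1/h_*)=o_p(N^{1/2})$.

*The $\kappa$ block.* Put $b_i=\hat{\mathrm E}\,b''(Y_i)=\epsilon w(x_i,u_i)\{1+o_p(1)\}$. The linear part of $U$ is $-\sum_ix_ib_i(Y_i-\hat\eta_i)$. Use the Gaussian Poincaré inequality and $Z\hat AZ^\top\preceq\operatorname{diag}(1/\hat w_i)$. The rest of $U$ then has variance at most
$$C\sum_i\hat{\mathrm E}\{b''(Y_i)-b_i\}^2/\hat w_i=o_p(N).$$
In direction $c$, the variance of the linear part is $N$ times
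$$\max_g\Big\{\frac2N\sum_ib_i(c^\top x_i)g(u_i)-\frac1N\sum_i\hat w_ig(u_i)^2-\sum_jh_j^{2m}J(g_j)\Big\},\tag{23}$$
where $g$ ranges over $\mathcal V\cap\mathcal H$.

By (6), the density of smooth functions, and $h_j\to0$, this maximum differs by $o_p(1)$ from the maximum in the definition of $\mathcal I(\tilde w)$. The $\kappa$ block of $I_{\mathrm v}$ is therefore $N\{\mathcal I(\tilde w)+o_p(1)\}$. The same limit holds if the penalty in (23) is halved. Consequently the maximizer $\gamma$ of (23) satisfies $\sum_j\hat\lambda_jJ(\gamma_j)=o_p(N)$.

*The cross block.* Gaussian integration by parts gives
$$\hat{\mathrm E}(c^\top U\,U_j)=\hat\lambda_jJ(\gamma_j,\hat s_j)+O_p\Big(\sum_i\hat w_i\hat v_i\Big)=o_p\{(N/h_*)^{1/2}\}.$$

*The $\lambda$ block.* For $t\in\mathbb R^q$ with $|t|=1$, let $T$ be block diagonal with blocks $t_jI$. Put $H=I-S_{\hat\lambda}^{1/2}\hat AS_{\hat\lambda}^{1/2}$. The $j$th diagonal block of $H$ has trace $k_j$. The quadratic form of the $\lambda$ block at $t$ equals
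$$\operatorname{tr}(T^2H)-\tfrac12\operatorname{tr}(THTH)-\big|(I-H)^{1/2}TS_{\hat\lambda}^{1/2}\hat a\big|^2.$$
Split $\hat s_j=\bar f_j+\hat g_j$ in the last term. By (14), the part from the $\bar f_j$ has squared length $o_p(1/h_*)$. By (11), (12) and $w\le\tilde w$, the part from the $\hat g_j$ has squared length at most $\sum_jt_j^2k_j/2+o_p(1/h_*)$. Since $\operatorname{tr}(THTH)\le\operatorname{tr}(T^2H^2)$, the quadratic form is at least
$$\tfrac12\operatorname{tr}\{T^2(H-H^2)\}-o_p(1/h_*).$$

Doubling all smoothing parameters at fixed weights replaces $H$ by $H_2=H(2I-H)^{-1}$, and $H-H^2\succeq H-H_2$. Applying the calculation for (11) to both matrices shows that the $\lambda$ block is at least $cI/h_*$.

The Schur complement correction to the $\kappa$ block is thus $o_p(N)$. Together with Theorem 3, this proves (a). ∎

**Proof of Corollary 1.** If $r\equiv1$, then $\tilde w=w$. Otherwise, choose the intercept so that $r_0=r(\kappa_1^0)>1$. Let $q=1$, let $u$ be uniform, and let $x^\circ=\pm1$ have conditional mean $\psi(u)=\tanh\{M\cos(2\pi u)\}$ and coefficient zero. Then (C1) holds, $\psi$ is orthogonal to linear functions, and $\varrho=\int\psi^2\to1$ as $M\to\infty$.

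As a non-zero $f_1$ is scaled toward zero, the variance ratio in Theorem 4(a) for this coefficient tends to $(1-\varrho)/(1-\varrho/r_0)$. This can be made arbitrarily small, which proves (a).

For (b), each $r_j(u)$ is a weighted average of values of $r$. Conversely, any value of $r$ occurs as $r_1(1/2)$ in a model with one covariate and a suitable intercept. Apply Theorem 4(b). ∎

### A.6 Proof of Theorem 5

The intercept-only log-likelihood is $-n\,\mathrm{Ent}(n_0/n)\ge-D$, and each $B(\eta_i,v_i)-y_i\eta_i$ is non-negative. Hence the divergence in (1) is at most $D$, and
$$\sum_i\{B(\eta_i,v_i)-y_i\eta_i\}\le D.\tag{24}$$
Put $s(u)=z(u)^\top a$ and $t=(D/\lambda)^{1/2}$. The divergence is at least $\lambda J(s)/2$, so
$$\|s\|_\infty^2\le J(s)\le2t^2.\tag{25}$$

We first show that many $v_i$ are at least $ct^2/D^2$. Under the prior, the coefficient differences $\Delta\beta_l$ are independent $\mathcal N\{0,1/(K\lambda)\}$. An increment of the random spline over an interval of length $\delta\ge4/K$ has the form $\sum_lc_l\Delta\beta_l$. Here $\sum_lc_l=K\delta$, and at most $K\delta+4$ of the $c_l$ are non-zero. Its prior variance is therefore at least $\delta/(2\lambda)$. Increments over intervals separated by $4/K$ are independent.

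Let $M=\lceil8D\rceil\le9D$. Divide $[0,1]$ into $M$ blocks of four equal cells, each of length $1/(4M)\ge4/K$. In every block, pair a design point in the first cell with one in the third. The design assumption provides at least $c_0n/(4M)$ disjoint systems of $M$ such pairs. Within a system, the increments are independent under the prior, with variances at least $1/(8M\lambda)$.

The divergence in (1) dominates the sum of the marginal divergences of these increments. Reducing a normal variance by a factor of at least 4 costs more than $1/4$ in divergence. This can happen for at most $4D\le M/2$ pairs in a system. In every other pair, one point has $v_i\ge1/(128M\lambda)$. Thus at least $c_0n/8$ observations have $v_i\ge ct^2/D^2$.

Let $\bar y$ be the mean response. For the Jensen bound, $\bar y\ge1/2$, and so
$$B(\eta,v)\ge\bar y(\eta+v/2)\ge\bar y\eta+v/4.$$
For a quadratic bound, Theorem 1(c) and the Cauchy–Schwarz inequality give
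$$B(\eta,v)\ge\tfrac12\{\eta+(\eta^2+v)^{1/2}\}\ge\bar y\eta+\{\bar y(1-\bar y)v\}^{1/2},$$
where $\bar y(1-\bar y)\ge n_0/(2n)$. Also, by (25),
$$\sum_i(y_i-\bar y)\eta_i\le2n_0\|s\|_\infty\le3Dt.$$

Substituting these bounds into (24) and dividing by $D$ yields
$$c\min\{nt^2/D^3,\ (nn_0)^{1/2}t/D^2\}\le1+3t.$$
Since $\Delta_n=D^4/(nn_0)\ge D^3/n$, it follows that
$$c\min(t^2/\Delta_n,\ t/\Delta_n^{1/2})\le1+3t.$$
For sufficiently small $\Delta_n$, this forces $t^2\le C\Delta_n$. Inequality (25) completes the proof. ∎
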